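# Optimal Certificates for Nested Causal Bandits via Percolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Handing several decision timescales to a learned policy appears to multiply the cost of certifying it. The PRISM bound of Woydt and Zuercher has width at least $(W-1)\sqrt{2\kappa/K}$, where $W$ is the product of the per-level weight bounds, $\kappa$ the PAC-Bayes complexity and $K$ the number of episodes. We show that the right measure of overlap is instead the survival probability $\rho$ of a percolation on the tree of logged decisions. Under the same assumptions, we prove an anytime, posterior-uniform certificate of width $(1+o(1))\sqrt{\kappa/(2n\rho)}$, where $n\ge K$ counts outermost decisions. The leading constant is minimax for one policy. For policy classes and integer weight bounds it is minimax up to a factor $1-1/W$. We also determine the minimax width for every allocation of reward variance across levels, up to universal constants. Finally, certificates that treat a nested block as one importance-weighted sample can need exponentially more data, in the depth, than ours.

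## 1 Introduction

In a nested decision process, each slow decision is followed by several faster ones, so its log is a tree. A new policy is unlikely to agree with the logging policy along any given branch, and importance weights therefore grow exponentially with depth. The number of branches grows exponentially too. How much data certification needs depends on the balance between these two effects.

Woydt and Zuercher [1] formalised this setting as the Nested Contextual Causal Bandit (NCCB). Their main theorem, PRISM, lower-bounds the value of a posterior-sampled policy, simultaneously over posteriors and sample sizes. Its width is proportional to the product of the per-level weight bounds, whatever the branching. They list the tightening of this penalty as an open direction.

We resolve it by rejection sampling on the tree. The accepted decisions form a percolation with a known law, and every fully accepted branch is an on-policy sample. Averaging out the acceptance coins gives a deterministic, unbiased estimator whose range is the reciprocal of the survival probability.

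**Contributions.** *Estimator and certificate.* Survival weighting (Section 5) gives a bound, SIEVE, that keeps PRISM's anytime validity, arbitrary intervention scope and mechanism-wise KL term (Theorem 1). *Width.* Theorem 2 gives its worst-case width, its sample size for clearing a threshold, and a Bernstein bound in which each level has its own sample size. Corollary 3 improves the excess risk of [1] from $O(Wp\log K/\sqrt K)$ to $O(\sqrt{p\log n/(n\rho)})$ for $p$ parameters. *Optimality.* Theorem 4 gives matching lower bounds for all valid certificates. Proposition 5 separates SIEVE from the leading single-level bounds applied to block means.

## 2 Related Work

**Off-policy certificates.** PRISM adapts logarithmic smoothing [2, 3]. Betting gives variance-adaptive bounds [4] and can exploit the unit mean of the weights [5]. These methods apply to nested data once each block of dependent samples is averaged. Applied this way, they already improve on PRISM, as Section 6.2 explains, but they do not reach the minimax Bernstein rate. Our supermartingale step follows these works and the general recipe of [6]. Our baseline update and its analysis are those of least-mean-squares prediction [7].

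**Rejection sampling and percolation.** Rejection sampling is a standard tool for offline evaluation [8, 9], and integrating out its coins is due to Casella and Robert [10]. Lyons [11] related survival on a tree to effective conductance, and Marchal [12] sharpened his inequality. Lemma 7 is a special case of their results, included with a proof. Our contribution is to build a certificate from the surviving subtree and to show that this subtree determines the minimax width.

**Lower bounds.** Minimax off-policy evaluation for single decisions is studied in [13, 14]. From [14] we borrow the use of a random reward function on a large context space. Sandoval et al. [15] obtain intervals with the optimal effective sample size in randomised experiments. Wang [16] studies instance-optimal exponents for certifying improvement from history-dependent logs. We know of no earlier minimax result for logs that branch.

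## 3 Preliminaries

**Nested logs.** Levels run from $\ell=1$ (innermost) to $\ell=L$. An episode has $I_L$ outermost decisions, and each level-$(\ell+1)$ decision is followed by $I_\ell$ decisions at level $\ell$. A *block* is one outermost decision together with its descendants. It is a tree with $N=\prod_{\ell<L}I_\ell$ leaves, and $K$ episodes contain $n=KI_L$ blocks. Each node $x$ has a record $O_x$ holding its context and action. At a leaf the record also holds the outcome and the reward $R_x$. Let $h_x$ denote the records of the strict ancestors of $x$.

**Policies.** The log is collected under a known legacy policy $\mu$. For a scope $\mathcal I\subseteq[L]$, the policy $\pi_\theta$ replaces $\mu$ at the levels in $\mathcal I$. As in [1], $\theta=(\theta_X)_{X\in\Phi_{\mathcal I}}$ collects the parameters of the causal mechanisms that the policy uses. Let $V_\theta$ be its expected reward per leaf, and let $V_Q=\mathbb E_{\theta\sim Q}V_\theta$. The prior $p_0$ does not depend on the certification data. All functions of $\theta$ and the data are jointly measurable.

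**Assumption 1 (Nested sampling).** Blocks are i.i.d. Within a block, given the records before $x$ in breadth-first order, a level-$\ell$ record $O_x$ has law $P_\ell(\cdot\mid h_x)$. Deploying $\pi_\theta$ changes only the action probabilities in this kernel, giving $P^\theta_\ell(\cdot\mid h_x)$.

**Assumption 2 (Bounded rewards and ratios).** Rewards lie in $[0,1]$, and $\pi_\theta\ll\mu$. At level $\ell$, the action-probability ratio $w_x(\theta)=dP_\ell^\theta/dP_\ell$ is at most a known constant $B_\ell\ge1$, with $B_\ell=1$ for $\ell\notin\mathcal I$.

Both hold under the hypotheses of PRISM, after rescaling the reward. Put $W=\prod_\ell B_\ell$. The weight of a leaf is the product of the ratios on its path. We write $\bar w$ for the mean leaf weight of a block and $\bar{\mathcal L}$ for its mean weighted reward.

**The PRISM bound.** Let $\kappa_Q=\mathrm{KL}(Q\|p_0)+\log(1/\delta)$, and let $\bar{\mathcal L}_k$ be the mean weighted reward of episode $k$. For $\lambda\in(0,1/W)$, PRISM [1, Theorem 1] states that with probability at least $1-\delta$, for all $K$ and all factorised $Q$,
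$$
V_Q\ge W+\frac1{\lambda K}\sum_{k=1}^K\mathbb E_Q\log\bigl(1-\lambda(W-\bar{\mathcal L}_k)\bigr)-\frac{\kappa_Q}{\lambda K}.
$$
We call the true value minus the certified value the *width*. Since $-\log(1-y)\ge y+y^2/2$ on $[0,1)$, the expected width of PRISM at any fixed $Q$, in every environment, is at least
$$
\frac\lambda2(W-1)^2+\frac{\kappa_Q}{\lambda K}\ \ge\ (W-1)\sqrt{2\kappa_Q/K}.\tag{1}
$$

**Standard tools.** Ville's inequality says that a nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$. The Donsker–Varadhan inequality is $\mathbb E_Qf\le \mathrm{KL}(Q\|p_0)+\log\mathbb E_{p_0}e^f$. We write $\mathrm{kl}(v,u)=v\log\frac vu+(1-v)\log\frac{1-v}{1-u}$ and $a\vee b=\max(a,b)$.

## 4 Effective Overlap of a Nested Log

**Definition 1 (Survival).** Open each level-$\ell$ node of a block independently with probability $1/B_\ell$. A leaf *survives* if it and all its ancestors are open. Let $S$ be the set of surviving leaves, $M=|S|$, and $M_x$ the number of surviving leaves at or below $x$. The *effective overlap* is $\rho=\Pr(M>0)$.

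Independence gives $\rho=\rho_L$, where
$$
\rho_1=\frac1{B_1},\qquad \rho_{\ell+1}=\frac{1-(1-\rho_\ell)^{I_\ell}}{B_{\ell+1}}.\tag{2}
$$
In particular $\rho\ge1/W$. The expected number of level-$\ell$ nodes with $M_x>0$ is
$$
m_\ell=\rho_\ell\prod_{j=\ell}^{L-1}\frac{I_j}{B_{j+1}},\qquad \rho=m_L\le\dots\le m_1=\mathbb EM=N/W .
$$

**Definition 2 (Variance profile).** Follow one root-to-leaf path under $\pi_\theta$. Let $v_\ell$ be the conditional mean of its reward given its records at levels $\ell,\dots,L$. Thus $v_1=R$, and we set $v_{L+1}=V_\theta$. Put
$$
\sigma_\ell^2(\theta)=\mathbb E(v_\ell-v_{\ell+1})^2,\qquad \tau_\theta^2=\sum_{\ell=1}^L\frac{\sigma_\ell^2(\theta)}{m_\ell},\qquad \tau_Q^2=\mathbb E_Q\tau_\theta^2 .
$$
The $\sigma_\ell^2$ sum to the on-policy reward variance, so $\tau_Q^2\le1/(4\rho)$.

**Remark 1 (Three regimes).** Suppose $B_\ell=B>1$ and $I_\ell=I$ at all levels. By Lemma 7, $r_L/2\le1/\rho\le r_L$, where
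$$
r_L=1+(B-1)\sum_{j=0}^{L-1}(B/I)^j .
$$
Hence $1/\rho$ is bounded in $L$ when $I>B$, linear in $L$ when $I=B$, and of order $(B/I)^L$ when $I<B$. In all three cases $W=B^L$.

## 5 Survival Weighting

Fix $\theta$ and a logged block. Given the block, open each level-$\ell$ node $x$ independently with probability $p_x=w_x(\theta)/B_\ell$. Define $S$ and $M$ as before, and let $\mathbb E_\circ$ average over these coins only. For a *cap* $c\in[1,N]$, set
$$
U(\theta)=\frac1\beta\,\mathbb E_\circ\frac{M}{M\vee c},\qquad 
Z(\theta)=\frac1\beta\,\mathbb E_\circ\frac{\sum_{x\in S}R_x}{M\vee c},\qquad
\beta=\mathbb E\min(M/c,1).\tag{3}
$$
The constant $\beta$ is computed under Definition 1 and does not depend on the data.

The cap $c=N$ recovers ordinary importance weighting, $(U,Z)=(\bar w,\bar{\mathcal L})$. We use two other caps. The first is $c=1$, for which $\beta=\rho$ and all blocks with a survivor count equally. The second is $c^\star=m_1/\rho=\mathbb E[M\mid M>0]$.

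**Algorithm 1 (Exact survival weights).** Compute two polynomials in $t$ at each node, from the leaves upward.

1. At a leaf, set $F_x=1-p_x+p_xt$ and $G_x=p_xR_xt$.
2. At a node with children $y$, set $F_x=1-p_x+p_x\prod_yF_y$ and $G_x=p_x\sum_yG_y\prod_{y'\ne y}F_{y'}$.
3. With $F,G$ the root polynomials, return
$$U=\frac1\beta\sum_k\frac{k\,[t^k]F}{k\vee c},\qquad Z=\frac1\beta\sum_k\frac{[t^k]G}{k\vee c}.$$

By induction, $F=\mathbb E_\circ t^M$ and $G=\mathbb E_\circ[t^M\sum_{x\in S}R_x]$, so the output is (3). The algorithm takes $O(LN^2)$ arithmetic operations and draws no coins. The same recursion with $p_x=1/B_\ell$ gives $\beta$.

## 6 The Certificate and Its Optimality

Let $(U_i,Z_i)$ be the statistics (3) of block $i$.

**Theorem 1 (SIEVE: Survival-weighted Inequality for Episodic Value Estimation).** *Let Assumptions 1 and 2 hold. Fix a cap $c$, a temperature $\lambda>0$ and $\delta\in(0,1)$. Let each baseline $b_i(\theta)\in[0,1]$ depend only on $\theta$ and the blocks before $i$, with $\lambda b_i<\beta$. With probability at least $1-\delta$, simultaneously for all $n\ge1$ and all posteriors $Q$,*
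$$
V_Q\ \ge\ \mathrm{LB}_n(Q):=\frac1n\sum_{i=1}^n\mathbb E_Q\Bigl[b_i+\frac1\lambda\log\bigl(1+\lambda(Z_i-b_iU_i)\bigr)\Bigr]-\frac{\mathrm{KL}(Q\|p_0)+\log(1/\delta)}{\lambda n}.\tag{4}
$$
*For factorised $Q$ and $p_0$, the KL term equals $\sum_{X\in\Phi_{\mathcal I}}\mathrm{KL}(Q_X\|p_{0,X})$.*

*Proof sketch.* *(1) Thinning:* a node is accepted with probability $1/B_\ell$ whatever its ancestors' records, and an accepted record follows $P_\ell^\theta$. *(2) Unbiasedness:* the divisor $M\vee c$ depends only on the acceptance pattern, so $\mathbb EU=1$ and $\mathbb EZ=V_\theta$. *(3) Concentration:* these identities give a supermartingale, to which we apply Ville's inequality and a change of measure. Appendix A has the full proof. ∎

### 6.1 Width and Excess Risk

**Theorem 2 (Width).** *Fix $n$, a nonrandom $Q$ and $\kappa\ge\kappa_Q\vee1$. Put $\varepsilon=\kappa/(n\rho)$ and $\Gamma=V_Q-\mathrm{LB}_n(Q)$.*

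*(a) Worst case. Take $c=1$, $b_i=1/2$ and $\lambda=2\rho\sqrt{2\varepsilon}/(1+\sqrt{2\varepsilon})$. Then*
$$
\mathbb E\Gamma\le\sqrt{\frac{\kappa}{2n\rho}}+\frac{\kappa}{2n\rho},\qquad \operatorname{Var}\Gamma\le\frac{(\sqrt{\varepsilon/2}+\varepsilon)^2}{2\kappa}.
$$

*(b) Clearing a threshold. Let $0<u<v<1$ and $V_Q\ge v$, and put $\Lambda=\log\frac vu\vee\log\frac{1-u}{1-v}$. Take $c=1$, $b_i=u$ and $\lambda=\rho(v-u)/(u(1-u))$. If $n\rho\,\mathrm{kl}(v,u)>\kappa$, then*
$$
\Pr\bigl(\mathrm{LB}_n(Q)\le u\bigr)\le\frac{n\rho\Lambda^2}{(n\rho\,\mathrm{kl}(v,u)-\kappa)^2}.
$$

*(c) Variance profile. Take $c=c^\star$, $b_1=1/2$ and $b_{i+1}=b_i+\frac{\beta^2}2U_i(Z_i-b_iU_i)$. For any fixed $\lambda\in(0,\rho/4]$, with probability at least $1-2e^{-\kappa}$,*
$$
\Gamma\le\frac{2\kappa}{\lambda n}+43\lambda\tau_Q^2+4\varepsilon.\tag{5}
$$
*In particular, if $\tau\ge\tau_Q$ and $1/\lambda=4/\rho+5\tau\sqrt{n/\kappa}$, then on this event*
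$$
\Gamma\le19\,\tau\sqrt{\frac\kappa n}+12\,\frac{\kappa}{n\rho}.\tag{6}
$$

**Interpreting the bound.** In (6), the variance arising at level $\ell$ is divided by $nm_\ell$. This is the expected number of level-$\ell$ decisions that lie on a surviving branch. No constant depends on $L$, and $W$ appears in neither term.

The temperature can be tuned without knowing $\tau_Q$. Let $\mathrm{LB}_n^\star$ be the supremum, over $j\ge1$, of the certificates in (c) with $\lambda_j=2^{-j-1}\rho$ and $\delta_j=\delta/(j(j+1))$. By a union bound, it is valid for all $n$ and $Q$ with probability at least $1-\delta$.

**Corollary 3 (Excess risk).** *Fix comparators $Q_1,Q_2,\dots$ and put $\kappa_n=\kappa_{Q_n}+2\log(n+3)$. Let $\hat Q_n$ be any data-dependent posterior with $\mathrm{LB}_n^\star(\hat Q_n)\ge\mathrm{LB}_n^\star(Q_n)$. With probability at least $1-2\delta$, for all $n$,*
$$
V_{Q_n}-V_{\hat Q_n}\le29\,\tau_{Q_n}\sqrt{\frac{\kappa_n}n}+20\,\frac{\kappa_n}{n\rho}.
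$$
*Suppose also, as in [1], that $p_0$ is a non-degenerate Gaussian on $\mathbb R^p$ and that $V_{\theta^*}-V_\theta\le C\|\theta-\theta^*\|$ for all $\theta$. With $Q_n=\mathcal N(\theta^*,n^{-1}\mathrm{Id})$,*
$$V_{\theta^*}-V_{\hat Q_n}=O\Bigl(\sqrt{p\log(n+1)/(n\rho)}\Bigr),$$
*where the constant depends only on $C$, $p_0$, $\theta^*$ and $\delta$.*

**Use in the handover gate.** Apply Theorem 1 to the empty scope and the reward $1-R$. This gives an anytime upper bound on the legacy value. Subtracting it from (4) gives a gain certificate for the AEGIS gate of [1], valid at all times with probability at least $1-2\delta$.

### 6.2 Lower Bounds

A *design* consists of context and action spaces, a legacy policy, and $d$ candidate policies that satisfy Assumption 2. A rule maps $n$ blocks to numbers $\mathrm{LB}^{(1)},\dots,\mathrm{LB}^{(d)}$. It is *$\delta$-valid* if, in every environment satisfying Assumptions 1 and 2, with probability at least $1-\delta$ each $\mathrm{LB}^{(j)}$ is at most the value $V_j$ of policy $j$.

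Any PAC-Bayes certificate with a uniform prior gives such a rule when evaluated at point masses. Its complexity is then $\kappa=\log(d/\delta)$. Set
$$
J=\prod_\ell\lfloor B_\ell\rfloor,\qquad \gamma=\begin{cases}1,&d=1,\\ 1-1/J,&d\ge2.\end{cases}
$$

**Theorem 4 (Minimax optimality).** *Fix $L$, $(I_\ell)$, $(B_\ell)$, $n$, $d$ and $\delta$, and let $\kappa=\log(d/\delta)$. In each case below there is a design such that, for every $\delta$-valid rule, some environment and index $j$ have the stated property.*

*(a) Let $0<u<v<1$ and $D:=\kappa-n\rho\,\mathrm{kl}(v,u)>0$, with $\Lambda$ as in Theorem 2. Then $V_j=v$ and*
$$
\Pr\bigl(\mathrm{LB}^{(j)}>v-\gamma(v-u)\bigr)\le\delta+\frac{4n\rho\Lambda^2}{D^2}+3e^{-D/2}.
$$

*(b) Let $\delta\le1/20$. Take any numbers $\sigma_\ell^2\ge0$ with $\sum_\ell\sigma_\ell^2\le1/4$, and put $\tau^2=\sum_\ell\sigma_\ell^2/m_\ell$. Then the variance profile of policy $j$ is at most $(\sigma_\ell^2)$ coordinatewise, and with probability greater than $1/2$,*
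$$
V_j-\mathrm{LB}^{(j)}\ge\frac\gamma{11}\min\Bigl\{1,\ \tau\sqrt{\frac\kappa n}+\frac\kappa{n\rho}\Bigr\}.
$$

**What matches.** Theorems 2 and 4 give three conclusions for $\delta\le1/20$. Each is uniform in the depth, the branching numbers and the weight bounds.

1. *Sample size.* Fix $u<v$ and $\eta\in(0,1)$, and let $\kappa\to\infty$. With $(1+\eta)\kappa/(\rho\,\mathrm{kl}(v,u))$ blocks, SIEVE certifies $u$ for a policy of value $v$ with probability tending to one. With $1-\eta$ in place of $1+\eta$, every valid rule has an instance on which it exceeds $v-\gamma(v-u)$ with probability at most $\delta+o(1)$.
2. *Leading constant.* As $\kappa\to\infty$ and $\varepsilon=\kappa/(n\rho)\to0$, the minimax median width lies between $(\gamma-o(1))\sqrt{\varepsilon/2}$ and $(1+o(1))\sqrt{\varepsilon/2}$. The upper bound is Theorem 2(a) with Chebyshev's inequality. For the lower bound, take $v=1/2$ and $u=1/2-(1-\eta)\sqrt{\varepsilon/2}$. Then $D\sim(2\eta-\eta^2)\kappa$ and $n\rho\Lambda^2=O(\kappa)$.
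3. *Variance profile.* If $d=1$ or some $B_\ell\ge2$, then $\gamma\ge1/2$. The rate (6), truncated at $1$, is then minimax up to a universal constant for every $n$ and every profile.

**Comparison with block-mean methods.** Lemma 7 gives $\mathbb E\bar{\mathcal L}^2\le2/\rho$. Ordinary logarithmic smoothing of block means, a variant noted in [1], therefore already has worst-case width of order $\sqrt{\kappa/(n\rho)}$, with a larger constant. Methods of this kind cannot attain (6).

Call a certificate *flat* if it reads only the pairs $(\bar w_i,\bar{\mathcal L}_i)$ and is a $(1-\delta)$ lower confidence bound on $\mathbb E\bar{\mathcal L}$ for every i.i.d. law with $0\le\bar{\mathcal L}\le\bar w\le W$ and $\mathbb E\bar w=1$. PRISM is flat. So are logarithmic smoothing [2] and the betting bounds of [4, 5], when applied to block means without a reward model.

**Proposition 5 (Separation).** *Let the legacy be uniform on two actions at every level, and let $I_\ell=4$ for $\ell<L$. Let the target policy be deterministic at every level, with value $V$. Fix $\delta<1/4$ and $\eta\in(0,1/2]$. In every environment, a flat certificate that exceeds $(1-\eta)V$ with probability at least $1/2$ needs*
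$$
n\ge\frac{\log(1/(4\delta))}{2(\eta^2+2^{-L}\eta)}.
$$

In this design, induction in (2) gives $\rho\ge0.45$ at every depth. If the rewards are independent fair coins, then $\tau^2=1/(4m_1)=2^{-L}$. At fixed small $\delta$, SIEVE reaches width $2^{-L}$ with $O(2^L)$ blocks by (6). Every flat certificate needs $\Omega(4^L)$ blocks, and PRISM needs $\Omega(16^L)$ to reach that expected width, by (1).

## 7 Numerical Comparison

The table evaluates (1), (2) and Theorem 2(a) on three designs from [1], each with $I_L=1$. The last two columns are coefficients of $\sqrt{\kappa/K}$ in the expected width, for rewards in $[0,1]$. They are computed from the formulas; we ran no simulations.

| Design | $(B_1,\dots,B_L)$ | $(I_1,\dots,I_{L-1})$ | $W$ | $1/\rho$ | PRISM, at least | SIEVE, leading term |
|---|---|---|---|---|---|---|
| Contract | $(7,1)$ | $(20)$ | 7 | 1.05 | 8.4 | 0.73 |
| Bin-3L, full scope | $(2,2,2)$ | $(7,4)$ | 8 | 2.14 | 9.8 | 1.04 |
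| Depth-Grid, full scope | $(7,7,7)$ | $(5,4)$ | 343 | 25.6 | 483 | 3.58 |

## 8 Conclusion

In the worst case, $n$ nested blocks are worth $n\rho$ on-policy samples for certification, and $\rho$ can be computed before any data are logged. When each level repeats more often than its weight bound, as in Remark 1, the overlap cost of a simultaneous handover stays bounded in the depth.

The results have three limitations. *(i) Dependence:* we use the conditional independence of sibling decisions, which PRISM assumes but its proof does not fully need. Action-driven dynamics within a level are not covered. *(ii) Policy classes:* the factor $\gamma$ is not claimed to be exact. Some such factor is necessary, because for $W=1$ all policies coincide and no KL term is needed. *(iii) Model class:* the lower bounds concern certificates that, like PRISM, remain valid under misspecified mechanisms. A trusted parametric model may allow narrower ones.

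## A Full Proofs of Theorems 1 and 2 and Corollary 3

### A.1 Step 1: Thinning

Let $\omega_x$ be the indicator that node $x$ is opened in Section 5.

**Lemma 6 (Thinning).** *Fix $\theta$. Averaged over the block, the $\omega_x$ are independent, with mean $1/B_\ell$ at level $\ell$. Given the whole pattern $\omega$, the records are still generated in breadth-first order, with kernel $P^\theta_\ell(\cdot\mid h_x)$ at every open node.*

*Proof.* Given the records and coins of earlier nodes, the joint law of $(O_x,\omega_x)$ is
$$
p_xP_\ell=B_\ell^{-1}P_\ell^\theta\quad\text{on }\{\omega_x=1\},\qquad 
(1-p_x)P_\ell=(1-B_\ell^{-1})\tilde P_\ell\quad\text{on }\{\omega_x=0\}.
$$
The second measure is nonnegative and has mass $1-B_\ell^{-1}$, so $\tilde P_\ell(\cdot\mid h_x)$ is a probability kernel. It is arbitrary if $B_\ell=1$.

The two masses do not depend on the history. Multiplying over nodes therefore writes the joint law as the product Bernoulli law of $\omega$ times a product of probability kernels. That product is the conditional law of the records given $\omega$. ∎

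### A.2 Step 2: Second Moment of the Survivors

Let $M^{(\ell)}$ count the survivors in a percolated tree rooted at level $\ell$. Then $\Pr(M^{(\ell)}>0)=\rho_\ell$. Put $r_\ell=\mathbb E[(M^{(\ell)})^2]/(\mathbb EM^{(\ell)})^2$.

**Lemma 7 (Lyons [11], Marchal [12]).** *We have $r_1=B_1$ and $r_{\ell+1}=B_{\ell+1}(1+(r_\ell-1)/I_\ell)$. Moreover $1\le r_\ell\rho_\ell\le2$.*

*Proof.* The variable $M^{(\ell+1)}$ is an independent Bernoulli$(1/B_{\ell+1})$ variable times a sum of $I_\ell$ independent copies of $M^{(\ell)}$. This gives the recursion. Cauchy–Schwarz gives $r_\ell\rho_\ell\ge1$.

Let $\psi(y)=1-\exp(-2y/(1-y))$ on $[0,1)$, with $\psi(1)=1$. Then $\psi(0)=0$, $\psi'(0)=2$, and
$$(\log\psi')'=\frac2{1-y}-\frac2{(1-y)^2}\le0 .$$
So $\psi$ is concave. Hence $\psi(y)\le2y$, and $\psi(y)/B\le\psi(y/B)$ for $B\ge1$.

We show $\rho_\ell\le\psi(1/r_\ell)$ by induction. First, $\rho_1=\psi(1)/B_1\le\psi(1/r_1)$. For the step, let $r'=1+(r_\ell-1)/I_\ell$. Since $1-\psi(1/r)=e^{-2/(r-1)}$, the hypothesis gives $1-(1-\rho_\ell)^{I_\ell}\le\psi(1/r')$. Thus $\rho_{\ell+1}\le\psi(1/r')/B_{\ell+1}\le\psi(1/r_{\ell+1})$. Finally, $\psi(y)\le2y$ gives $r_\ell\rho_\ell\le2$. ∎

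Since $\bar{\mathcal L}\le\bar w=\mathbb E_\circ M/m_1$, Jensen's inequality also gives $\mathbb E\bar{\mathcal L}^2\le r_L\le2/\rho$, as used in Section 6.2.

### A.3 Step 3: Moments of the Estimator

**Lemma 8.** *For every cap, $0\le Z\le U\le1/\beta$, $\mathbb EU=1$ and $\mathbb EZ=V_\theta$. For $c=c^\star$, also $\beta\ge\rho/2$ and $\mathbb E(Z-V_\theta U)^2\le8\tau_\theta^2$.*

*Proof.* The range is immediate from (3). By Lemma 6, $M$ has the law in Definition 1, so $\mathbb EU=1$. Given $\omega$, the path to each surviving leaf is on-policy. Hence $\mathbb E[\sum_{x\in S}R_x\mid\omega]=MV_\theta$, and $\mathbb EZ=V_\theta$.

Now let $c=m_1/\rho$. The inequality $\min(y,1)\ge y-y^2/4$ and Lemma 7 give
$$\beta\ge\rho-r_L\rho^2/4\ge\rho/2 .$$
In particular $\beta c\ge m_1/2$.

For a level-$\ell$ node with $M_x>0$, let $D_x$ be the increment $v_\ell-v_{\ell+1}$ of Definition 2, evaluated on the path to $x$. Set $D_x=0$ at other nodes. Telescoping along each surviving path gives
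$$\sum_{x\in S}(R_x-V_\theta)=\sum_xM_xD_x .$$
By Lemma 6, given $\omega$, the $D_x$ are martingale differences in breadth-first order. They have second moment $\sigma_\ell^2(\theta)$ when $M_x>0$. Jensen's inequality for $\mathbb E_\circ$, the bound $M\vee c\ge c$ and orthogonality give
$$
\mathbb E(Z-V_\theta U)^2\le\frac4{m_1^2}\sum_\ell\sigma_\ell^2(\theta)\;\mathbb E\sum_{x\text{ at level }\ell}M_x^2 .
$$
The expected number of level-$\ell$ nodes whose strict ancestors are all open is $a_\ell=m_\ell/\rho_\ell$. Thus $m_1=a_\ell\mathbb EM^{(\ell)}$, and the last expectation equals
$$a_\ell\,\mathbb E[(M^{(\ell)})^2]=m_1^2r_\ell\rho_\ell/m_\ell\le2m_1^2/m_\ell .$$
Substituting proves the lemma. ∎

### A.4 Step 4: Proof of Theorem 1

Write $X_i=Z_i-b_iU_i$. By Lemma 8, $X_i\ge-b_i/\beta$, so $1+\lambda X_i>0$. Given the earlier blocks, $X_i$ has mean $V_\theta-b_i$. Since $1+y\le e^y$, the process
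$$
\mathcal E_n(\theta)=\prod_{i\le n}(1+\lambda X_i)\,e^{-\lambda(V_\theta-b_i)}
$$
is a nonnegative supermartingale started at $1$. By Tonelli's theorem, so is $\mathbb E_{p_0}\mathcal E_n$.

By Ville's inequality, with probability at least $1-\delta$ this mixture stays below $1/\delta$ for all $n$. On that event, Donsker–Varadhan gives $\mathbb E_Q\log\mathcal E_n\le\kappa_Q$ for every $n$ and $Q$. Dividing by $\lambda n$ and rearranging gives (4). The last claim is additivity of KL over products. ∎

### A.5 Step 5: Proof of Theorem 2

*Part (a).* Let $t=\lambda/(2\rho)=\sqrt{2\varepsilon}/(1+\sqrt{2\varepsilon})<1$, so that $\lambda b_i<\beta=\rho$. Since $|X_i|\le U_i/2$ and $U_i\le1/\rho$, we have $|\lambda X_i|\le t$ and $\mathbb EX_i^2\le1/(4\rho)$.

For $y\ge-t$, we have $y-\log(1+y)\le y^2/(2(1-t))$. Therefore
$$
\mathbb E\Gamma\le\frac{\lambda}{8\rho(1-t)}+\frac\kappa{\lambda n}=\frac t{4(1-t)}+\frac\varepsilon{2t}=\sqrt{\varepsilon/2}+\varepsilon/2 .
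$$
Also $|\log(1+y)|\le|y|/(1-t)$ on this range. The summands of (4) are i.i.d., so $\operatorname{Var}\Gamma\le1/(4n\rho(1-t)^2)$. This equals the stated bound.

*Part (b).* Here $\lambda b_i=\rho(v-u)/(1-u)<\beta=\rho$. Direct expansion gives
$$
1+\lambda X_i=(1-\rho U_i)+\rho Z_i\,\frac vu+\rho(U_i-Z_i)\,\frac{1-v}{1-u}.
$$
The coefficients $1-\rho U_i$, $\rho Z_i$ and $\rho(U_i-Z_i)$ are nonnegative and sum to one. By concavity,
$$
\log(1+\lambda X_i)\ge H_i:=\rho Z_i\log\frac vu+\rho(U_i-Z_i)\log\frac{1-v}{1-u}.
$$
The variables $\mathbb E_QH_i$ are i.i.d. Their mean is at least $\rho\,\mathrm{kl}(v,u)$ because $V_Q\ge v$. Their second moment is at most $\rho\Lambda^2$, because $|H_i|\le\Lambda\rho U_i$ and $\mathbb EU_i^2\le1/\rho$. The event $\mathrm{LB}_n(Q)\le u$ implies $\sum_i\mathbb E_QH_i\le\kappa$. Chebyshev's inequality now gives the claim.

*Part (c).* If $U_i>0$, the new baseline is a convex combination of $b_i$ and $Z_i/U_i$. Otherwise it equals $b_i$. So all $b_i$ lie in $[0,1]$. Since $\lambda\le\rho/4\le\beta/2$, the baselines are admissible and $|\lambda X_i|\le1/2$.

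*(i) Baseline error.* Put $e_i=b_i-V_\theta$ and $\chi_i=Z_i-V_\theta U_i$, so that $e_iU_i=\chi_i-X_i$. Using $\beta U_i\le1$ and $2\chi X\le2\chi^2+X^2/2$,
$$
e_{i+1}^2-e_i^2\le\frac{\beta^2}2\Bigl(2(\chi_i-X_i)X_i+\frac{X_i^2}2\Bigr)\le\frac{\beta^2}2\bigl(2\chi_i^2-X_i^2\bigr).
$$
Summing and using $e_1^2\le1/4$ gives $\sum_iX_i^2\le2\sum_i\chi_i^2+1/(2\beta^2)$ for every $\theta$.

*(ii) Sum of squares.* The variables $Y_i=\beta^2\mathbb E_Q\chi_i^2$ are i.i.d. in $[0,1]$, with mean at most $8\beta^2\tau_Q^2$ by Lemma 8. They satisfy $\mathbb Ee^{Y_i}\le e^{2\mathbb EY_i}$. By Markov's inequality, with probability at least $1-e^{-\kappa}$ we have $\sum_iY_i\le16n\beta^2\tau_Q^2+\kappa$. As $\kappa\ge1$, step (i) then gives
$$
\sum_i\mathbb E_QX_i^2\le32n\tau_Q^2+\frac{5\kappa}{2\beta^2}.\tag{7}
$$

*(iii) Reverse deviation.* For each $\theta$, the positive product $\prod_i(1-\lambda X_i)e^{\lambda(V_\theta-b_i)}$ has mean at most one, as in Step 4. By Jensen's and Markov's inequalities, with probability at least $1-e^{-\kappa}$,
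$$
\sum_i\mathbb E_Q\bigl[\lambda(V_\theta-b_i)+\log(1-\lambda X_i)\bigr]\le\kappa .
$$
Substitute this into the definition of $\Gamma$, and use $-\log(1-y)\le4y/3$ on $[0,1/4]$:
$$
\lambda n\Gamma\le2\kappa-\sum_i\mathbb E_Q\log(1-\lambda^2X_i^2)\le2\kappa+\frac43\lambda^2\sum_i\mathbb E_QX_i^2 .
$$
Now (7) and $\lambda/\beta^2\le1/\rho$ give (5). Substituting the stated $\lambda$ gives (6). ∎

### A.6 Proof of Corollary 3

Fix $n$, and write $\tau=\tau_{Q_n}$ and $T=4/\rho+5\tau\sqrt{n/\kappa_n}$. Choose $j\ge1$ with $T\le1/\lambda_j<2T$. Since $\rho\tau\le1/2$ and $\kappa_n\ge1$,
$$
j(j+1)\le2^{j+1}<2\rho T\le8+5\sqrt n\le(n+3)^2 .
$$
So $\kappa_n\ge\mathrm{KL}(Q_n\|p_0)+\log(1/\delta_j)$, and (5) applies at $(\lambda_j,\delta_j)$. With probability at least $1-2e^{-\kappa_n}$,
$$
V_{Q_n}-\mathrm{LB}_n^\star(Q_n)\le\frac{4\kappa_nT}n+\frac{43\tau^2}T+\frac{4\kappa_n}{n\rho}\le29\tau\sqrt{\frac{\kappa_n}n}+\frac{20\kappa_n}{n\rho}.
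$$
These failure probabilities sum to at most $2\delta\sum_{n\ge1}(n+3)^{-2}\le\delta$. On the validity event, $V_{\hat Q_n}\ge\mathrm{LB}_n^\star(\hat Q_n)\ge\mathrm{LB}_n^\star(Q_n)$. This proves the first claim.

For the Gaussian comparator, $V_{\theta^*}-V_{Q_n}\le C\sqrt{p/n}$. The Gaussian KL formula gives $\mathrm{KL}(Q_n\|p_0)\le c_0+\frac p2\log n$, with $c_0$ depending only on $p_0$ and $\theta^*$. Now use $\tau_{Q_n}^2\le1/(4\rho)$. The excess risk is at most one, so the term $\kappa_n/(n\rho)$ can be absorbed into its square root. ∎

## B Full Proofs of Theorem 4 and Proposition 5

### B.1 Step 1: Reduction to Testing on the Surviving Subtree

Let $g,g':[0,1)^L\to[0,1]$ be measurable, with means $v$ and $v-\Delta$ under the uniform law, where $\Delta\ge0$. The *profile of $g$* is that of Definition 2 when the coordinates $\xi_L,\dots,\xi_1$ are revealed in this order.

Consider the following experiment. Percolate a tree as in Definition 1, and attach independent uniform labels to its nodes. Reveal $S$, and at each surviving leaf reveal the value of $g$ at the labels on its path. Let $\mathsf P$ be the law of $n$ independent repetitions. Define $\mathsf P'$ in the same way from $g'$.

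**Lemma 9 (Reduction).** *For every $\zeta>0$ there is a design with the following property. For each $\delta$-valid rule there are an environment, an index $j$ and a $[0,1]$-valued test $\phi$ such that policy $j$ has value $v$ and the profile of $g$, and*
$$
\mathbb E_{\mathsf P'}\phi\le(1+\zeta)e^{-\kappa},\qquad \Pr\bigl(\mathrm{LB}^{(j)}>v-\gamma\Delta\bigr)\le\delta+\zeta+\mathbb E_{\mathsf P}\phi .
$$

*Proof.* *(i) Design.* At level $\ell$, the legacy plays each of $\lfloor B_\ell\rfloor$ *regular* actions with probability $1/B_\ell$. One extra action takes any remaining probability. Let $\Sigma$ be the set of the $J$ strings that have one regular action per level.

Fix an integer $H$. The context of each node contains an independent uniform pair $(k_x,t_x)\in[H]\times[0,1)^\Sigma$. The root context also contains $d$ independent uniform strings $s_1,\dots,s_d\in\Sigma$. At each level, policy $j$ plays the corresponding letter of $s_j$. Its ratios lie in $\{0,B_\ell\}$, so Assumption 2 holds.

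*(ii) Environments.* For a key $z=(z_1,\dots,z_H)$ with $z_k\in[0,1)^\Sigma$, define the labels $\xi_x=t_x+z_{k_x}\bmod1$, coordinatewise. For $0\le j\le d$, environment $(j,z)$ rewards a leaf with action string $s$ as follows.

- If $j\ge1$ and $s=s_j$, it applies $g$ to the labels $\xi_x(s)$ on the leaf's path.
- If $s$ is any other string in $\Sigma$, it applies $g'$ to the labels $\xi_x(s)$ on that path.
- If $s\notin\Sigma$, the reward is $0$.

The reward is a function of the contexts and actions on the path, so this is an NCCB satisfying Assumption 1.

For every fixed key, the labels are i.i.d. uniform and independent of the strings and actions. Thus in $(0,z)$ all policies have value $v-\Delta$. In $(j,z)$ with $j\ge1$, policy $j$ has value $v$ and the profile of $g$. Any other policy selects the string $s_j$ with probability $1/J$, so its value is $v-(1-1/J)\Delta$.

*(iii) Disjoint events.* This step is a decoding argument, as in channel-coding converses. Put $a=v-\gamma\Delta$. Let $E_j$ be the event that $j$ is the only index with $\mathrm{LB}^{(j)}>a$. These events are disjoint, and each contradicts validity in $(0,z)$. Hence $\sum_j\Pr_{0,z}(E_j)\le\delta$.

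Let $\overline{\Pr}_j$ be the average of $\Pr_{j,z}$ over a uniform key. Choose $j\ge1$ with $\overline{\Pr}_0(E_j)\le\delta/d=e^{-\kappa}$. Then choose $z$ with $\Pr_{j,z}(E_j)\le\overline{\Pr}_j(E_j)$. In $(j,z)$ every other policy has value $a$, so validity gives
$$
\Pr\nolimits_{j,z}\bigl(\mathrm{LB}^{(j)}>a\bigr)\le\delta+\overline{\Pr}_j(E_j).
$$

*(iv) Hiding the labels.* Let $\nu$ be the number of nodes in the log. Under a uniform key, whenever the $k_x$ are distinct, the labels are i.i.d. uniform given all contexts and actions. So $\overline{\Pr}_0$ and $\overline{\Pr}_j$ are within total variation $\nu^2/H$ of ideal laws in which the labels are always drawn independently. Take $H$ so large that $\nu^2/H\le\zeta e^{-\kappa}$. This choice does not depend on the rule.

Call a node open if its action matches $s_j$. This is the percolation of Definition 1. Consider the statistic consisting of the leaves with string $s_j$ and their rewards. Under the ideal laws for $j$ and $0$, it has law $\mathsf P$ and $\mathsf P'$ respectively.

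The conditional law of the remaining data given this statistic is the same in both cases. Indeed, other strings use independent label coordinates and the same reward rule, and the rewards on $s_j$ depend on the contexts and actions only through the leaf set. Let $\phi$ be the common conditional probability of $E_j$ given the statistic. The two inequalities follow from (iii) and the total variation bound. ∎

### B.2 Step 2: Proof of Theorem 4(a)

Take $g=\mathbf 1\{\xi_L<v\}$, $g'=\mathbf 1\{\xi_L<u\}$ and $\zeta=e^{-D/2}$. Each repetition reveals one Bernoulli variable with probability $\rho$, and no reward otherwise. Under $\mathsf P$, the log-likelihood ratio $\Psi=\log(d\mathsf P/d\mathsf P')$ therefore has mean $n\rho\,\mathrm{kl}(v,u)=\kappa-D$ and variance at most $n\rho\Lambda^2$. By Chebyshev's inequality,
$$
\mathbb E_{\mathsf P}\phi\le\mathsf P(\Psi>\kappa-D/2)+e^{\kappa-D/2}\,\mathbb E_{\mathsf P'}\phi\le\frac{4n\rho\Lambda^2}{D^2}+2e^{-D/2}.
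$$
Lemma 9 gives the claim. ∎

### B.3 Step 3: Proof of Theorem 4(b)

Take $\zeta=0.01$, and suppose $\mathrm{KL}(\mathsf P\|\mathsf P')\le\kappa/6$. Data processing and $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$ give
$$
\mathbb E_{\mathsf P}\phi\le\frac{\kappa/6+\log2}{\kappa-\log1.01}<0.41,
$$
since $\kappa\ge\log20$. By Lemma 9, the width is then at least $\gamma\Delta$ with probability greater than $1/2$.

Put $A=\tau\sqrt{\kappa/n}$ and $\varepsilon=\kappa/(n\rho)$. It remains to construct $g$ and $g'$ with this KL bound, an admissible profile for $g$, and $\Delta\ge\min(1,A+\varepsilon)/11$.

*Case 1: $\varepsilon>2A$.* Take $g\equiv1$, whose profile is zero, and $g'=\mathbf 1\{\xi_L<e^{-\varepsilon/6}\}$. The KL divergence is $n\rho\varepsilon/6=\kappa/6$. Moreover
$$
\Delta=1-e^{-\varepsilon/6}\ge\min(1,\varepsilon)/7\ge\min(1,A+\varepsilon)/11 .
$$

*Case 2: $\varepsilon\le2A$.* Let $q_\ell=4\sigma_\ell^2/(1-\sum_{k>\ell}4\sigma_k^2)\in[0,1]$, with $0/0=0$. Call a level-$\ell$ node *marked* if its label is below $q_\ell$. On a given path, the outermost marked node is at level $\ell$ with probability $4\sigma_\ell^2$. Put
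$$
h=\frac1{8\tau}\sqrt{\frac\kappa n}=\frac{\rho\varepsilon}{8A}\le\frac\rho4,\qquad \eta_\ell=\frac h{m_\ell}\le\frac14 .
$$
If a path has no marked node, let $g=g'=1/2$. If its outermost marked node is at level $\ell$, let
$$g=\mathbf 1\{\xi_\ell/q_\ell<1/2\},\qquad g'=\mathbf 1\{\xi_\ell/q_\ell<1/2-\eta_\ell\}.$$
The conditional mean of $g$ stays at $1/2$ until the first mark, and then jumps to $0$ or $1$. So the profile of $g$ is exactly $(\sigma_\ell^2)$. Also
$$
\Delta=\sum_\ell4\sigma_\ell^2\eta_\ell=4h\tau^2=A/2\ge(A+\varepsilon)/6 .
$$

To bound the KL divergence, reveal in addition which nodes are marked. The marks and $S$ are independent and have the same law in both experiments. Given them, the data consist of one independent bit for each marked node that has $M_x>0$ and no marked strict ancestor. At level $\ell$ there are on average $4\sigma_\ell^2m_\ell$ such nodes per tree.

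For $\eta\le1/4$, we have $\mathrm{kl}(\frac12,\frac12-\eta)=-\frac12\log(1-4\eta^2)\le\frac83\eta^2$. Hence
$$
\mathrm{KL}(\mathsf P\|\mathsf P')\le n\sum_\ell4\sigma_\ell^2m_\ell\cdot\frac83\eta_\ell^2=\frac{32}3nh^2\tau^2=\frac\kappa6 .
$$
This completes the proof. ∎

### B.4 Proof of Proposition 5

Let $P$ be the law of $(\bar w,\bar{\mathcal L})$ in the given environment. Here $W=2^L$ and $P(\bar w>0)=\rho\in[1/W,1/2]$. With $\mathsf D_z$ the point mass at $z$, define
$$
P'=(1-\eta)P+\eta(1-1/W)\,\mathsf D_{(0,0)}+(\eta/W)\,\mathsf D_{(W,0)} .
$$
Under $P'$ we have $\mathbb E\bar w=1$ and $\mathbb E\bar{\mathcal L}=(1-\eta)V$. A flat certificate therefore exceeds $(1-\eta)V$ with probability at most $\delta$ under $P'$.

Let $Y=-\eta$ on $\{\bar w>0\}$ and $Y=\eta(\rho-1/W)/(1-\rho)$ on $\{\bar w=0\}$. Then $P'\ge(1+Y)P$ as measures, $|Y|\le\eta$, and $\mathbb E_PY=-\eta/W$. Since $-\log(1+y)\le-y+y^2$ for $y\ge-1/2$,
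$$
\mathrm{KL}(P\|P')\le\mathbb E_P[-\log(1+Y)]\le\eta/W+\eta^2 .
$$
If the certificate exceeds $(1-\eta)V$ with probability at least $1/2$ under $P$, data processing gives
$$n(\eta/W+\eta^2)\ge\mathrm{kl}(1/2,\delta)\ge\tfrac12\log\frac1{4\delta}.$$
This is the claimed bound. ∎
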